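# Mean Square Stabilization and Linear Quadratic Control for Discrete-time Markov Jump Linear Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies global stabilization of discrete-time Markov jump linear systems under a hard bound on the input, with the state and the mode available to the controller. The finite Markov chain and the system matrices are arbitrary. We prove that every square-integrable initial state can be driven to zero in mean square if and only if three conditions hold: the coupled algebraic Riccati equation (CARE) has a positive definite solution, the uncontrolled system has bounded second moments, and an explicit fourth-moment matrix has spectral radius at most one. A saturated linear feedback is then stabilizing. For deterministic initial states, mean square decay faster than every power of time is achievable if and only if the CARE has a positive definite solution and the joint spectral radius, taken modulo the mean square stable subspaces, is at most one. Finally, suppose that the uncontrolled second moments are bounded and the weights are positive definite. Then the constrained linear quadratic cost can be made finite from every deterministic initial state if and only if the CARE has a positive definite solution and a critical moment exponent exceeds three.

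## 1 Introduction

Markov jump linear systems (MJLS) describe plants whose parameters change at random, for example through failures or packet losses. Their stabilization by unconstrained inputs is well understood. Chizeck, Willsky and Castanon [3] characterized the existence of steady-state optimal controllers, and the Riccati theory is developed in [2]. Han, Li, Wang and Zhang [1] sought a stabilizability test that is both exact and easy to check. Using the maximum principle, they showed that an MJLS is mean square stabilizable exactly when a coupled algebraic Riccati equation (CARE) has a positive definite solution. Recent exact criteria for related stochastic and switched systems [4], [5] also concern unconstrained inputs.

For time-invariant systems, the effect of an input bound is classical. Schmitendorf and Barmish [6] and Sontag [7] characterized null controllability with bounded inputs. In discrete time, global stabilization is possible exactly when $(A,B)$ is stabilizable and $A$ has no eigenvalue outside the closed unit disc. Feedback laws have been obtained by nested saturation [8], [9], by low gain on bounded sets [10], and by saturated linear feedback for neutrally stable plants [11]. Additive noise is treated in [14].

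For MJLS, Costa et al. [12] treated constrained quadratic control by matrix inequalities, and Liu et al. [13] designed saturated controllers with an estimate of the domain of attraction. These are sufficient conditions for prescribed sets of initial states. To our knowledge, no necessary and sufficient condition for global mean square stabilization with bounded inputs has been given. The natural guess combines the CARE test with the requirement that the second-moment operator have spectral radius at most one. This guess is false even for scalar systems, because the second moment may be carried by rare paths on which the state outgrows the input.

In Section 2 we obtain the exact condition for square-integrable initial states, together with an explicit controller. The main tool for necessity is a costate that solves the homogeneous backward equation of [1]. In Section 3 we turn to deterministic initial states and linear quadratic regulation (LQR). There we characterize decay faster than every power for all systems, and finiteness of the LQR cost for systems with bounded uncontrolled second moments. For convergence without a rate from deterministic states, our general necessary and sufficient conditions do not coincide; Remark 3 states the remaining gap. Section 4 gives examples.

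*Notations:* A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\|Z\|_p=(\mathrm E|Z|^p)^{1/p}$. We write $\mathrm{sat}(v)=v/\max(1,|v|)$. The positive constants $c,C$ may change from line to line.

## 2 Bounded-Input Stabilization for MJLS

### 2.1 Problem Statement

Consider the system
$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m. \tag{1}$$
Here $\theta(k)$ is a Markov chain on $\{1,\dots,L\}$ with transition probabilities $\lambda_{ij}$, and $x(0)=x_0$ is independent of the chain. Let $\mathcal G_k=\sigma(x_0,\theta(0),\dots,\theta(k))$ and $\mathrm E_k=\mathrm E[\,\cdot\,|\mathcal G_k]$. A control is *admissible* if $u(k)$ is $\mathcal G_k$-measurable and $|u(k)|\le1$ for all $k$.

**Definition 1.** System (1) is *mean square stabilizable with bounded inputs* if, for every initial mode and every square-integrable $x_0$, some admissible control gives $\mathrm E|x(k)|^2\to0$.

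*Problem 1:* Find a necessary and sufficient condition for this property, and a stabilizing feedback.

**Remark 1.** Square-integrable initial states are the standard choice for mean square stability [2]. By scaling, the answer is the same for every bounded input set with the origin in its interior.

The CARE with identity weights is
$$P_i=I+A_i'\bar P_iA_i-A_i'\bar P_iB_i(I+B_i'\bar P_iB_i)^{-1}B_i'\bar P_iA_i,\qquad \bar P_i=\sum_j\lambda_{ij}P_j. \tag{2}$$
By [1, Corollary 1], it has a solution with all $P_i>0$ if and only if some unconstrained feedback $u=F_\theta x$ makes (1) mean square stable.

We shall decompose (1) along subspaces that depend on the mode. A *family* consists of Euclidean spaces $E_1,\dots,E_L$ and linear maps $A_{ij}:E_i\to E_j$, one for each pair with $\lambda_{ij}>0$. The plant defines the family $\mathcal A$ with $E_i=\mathbb R^n$ and $A_{ij}=A_i$.

A *subfamily* $\mathcal V$ consists of subspaces $V_i$ with $A_{ij}V_i\subset V_j$. For $\mathcal V\subset\mathcal V'$, the quotient $\mathcal V'/\mathcal V$ is identified with the orthogonal complements of $V_i$ in $V_i'$. A nonzero family is *simple* if it has no proper nonzero subfamily, and the simple quotients $\mathcal V'/\mathcal V$ are called *factors*. Every factor occurs in some maximal chain of subfamilies.

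For any family, let $\Phi(k,l)$ be the product of its maps along $\theta(l),\dots,\theta(k)$, and put $\Phi(k)=\Phi(k,0)$. For $p\ge1$, let $a_k(p)$ be the maximum of $\|\Phi(k)x\|_p$ over all initial modes and all $|x|\le1$. This sequence is submultiplicative, so
$$\rho_p=\lim_k a_k(p)^{1/k}=\inf_{k\ge1} a_k(p)^{1/k}$$
exists. It is nondecreasing in $p$. Since $a_k(p)$ is continuous in $p$, the inequality $\rho_p<1$ persists when $p$ increases slightly.

**Definition 2.** A family is *stable* if $\rho_2<1$. It is *bounded* if $\Phi(k)$ is uniformly bounded over all $k$ and all paths of positive probability. It is *$p$-tame* if each of its factors is bounded or has $\rho_p<1$.

Suppose that $z(k+1)=A_{\theta(k)\theta(k+1)}z(k)+v(k+1)$, where $v$ is adapted and $v(0)=z(0)$. The Markov property gives
$$z(k)=\sum_{l=0}^k\Phi(k,l)v(l),\qquad \|z(k)\|_p\le\sum_{l=0}^ka_{k-l}(p)\|v(l)\|_p. \tag{3}$$
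In particular, let $z$ and $w$ be the components of the state of (1) in $\mathcal V'/\mathcal V$ and $\mathcal A/\mathcal V'$. The equation for $w$ involves only $w$ and $u$, while $z$ satisfies (3) with
$$|v(k+1)|\le C(|w(k)|+|u(k)|). \tag{4}$$
It follows that $\rho_p$ of a family is the largest $\rho_p$ of the successive quotients in any chain.

Finally, set
$$S_i=\{x:\ \mathrm E[\,|\Phi(k)x|^2\mid\theta(0)=i\,]\to0\}.$$
These subspaces form a stable subfamily $\mathcal S$ of $\mathcal A$. We write $\bar{\mathcal A}=\mathcal A/\mathcal S$, and $\bar x$ for the component of $x$ in this quotient. By (3), no nonzero vector of $\bar{\mathcal A}$ has a free motion that tends to zero in mean square.

### 2.2 Solution to the Stabilization Problem

Part (i) of the first lemma is a Markov version of Protasov's invariant norm [15].

**Lemma 1.** *Consider a simple family and let $p\ge2$.*

*(i) There are convex, even, $p$-homogeneous functions $f_i$, positive away from zero, such that*
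$$\sum_j\lambda_{ij}f_j(A_{ij}x)=\rho_p^p\,f_i(x). \tag{5}$$

*(ii) If $\rho_p=1$ and the family is not bounded, then $\rho_q<1<\rho_r$ for $1\le q<p<r$.*

*Consequently, an arbitrary family is $p$-tame if and only if $\rho_r\le1$ for some $r>p$.*

*Proof.* (i) Consider the tuples $f$ of nonnegative, convex, even, $p$-homogeneous functions whose values on fixed bases of the $E_i$ sum to one. They are uniformly bounded and equi-Lipschitz on balls, so they form a compact convex set. Let $Tf$ denote the left side of (5). Schauder's theorem, applied to the normalization of $f+Tf$, gives a tuple with $Tf=\beta f$ and $\beta\ge0$.

The zero sets of the $f_i$ form a proper subfamily and hence are zero. Thus $f_i(x)$ is comparable to $|x|^p$, and iteration gives $\beta=\rho_p^p$.

(ii) The process $f_{\theta(k)}(\Phi(k)x)$ is a martingale. If it is almost surely constant for some $x\ne0$, the vectors with uniformly bounded orbits form a nonzero subfamily. By simplicity the family is then bounded, which is excluded.

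By Jensen's inequality, $\mathrm E f_{\theta(k)}(\Phi(k)x)^{q/p}$ is therefore nonincreasing in $k$, and for each $x\neq0$ it eventually falls strictly below its initial value. By compactness, one value of $k$ serves for all unit vectors. Hence $\rho_q<1$. Hölder's inequality gives $1=\rho_p\le\rho_q^t\rho_r^{1-t}$ for some $t\in(0,1)$, so $\rho_r>1$.

The last assertion follows by applying (ii), and the persistence of $\rho_p<1$, to the factors. ∎

The next lemma describes the obstruction caused by the input bound.

**Lemma 2.** *Let $p\ge2$, and let $\mathcal W$ be a quotient of $\mathcal A$ that is not $p$-tame. Then there are an initial mode and a deterministic $x_0$ such that the component $w$ of the state in $\mathcal W$ satisfies $\|w(k)\|_p\ge1$ for all $k$ and all admissible controls.*

*Proof.* Take a maximal chain in $\mathcal W$ that contains an unbounded factor with $\rho_p\ge1$. Let $\mathcal Y=\mathcal V'/\mathcal V$ be the highest such factor in the chain. For some $r>p$, every factor above it is bounded or has $\rho_r<1$.

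Choose $x_0$ in $\mathcal Y$. The component in $\mathcal A/\mathcal V'$ starts at zero, and by (3) and (4) its $L^r$ norm grows at most polynomially. Thus the component $z$ in $\mathcal Y$ satisfies (3) with
$$\|v(l)\|_r\le Cl^C,\qquad l\ge1,$$
where $C$ depends neither on $x_0$ nor on the control.

We now work in $\mathcal Y$. Put $\rho=\rho_p$ and $z^0(l)=\Phi(l)x_0$, and fix $k$. Let $\eta(k)$ be a subgradient of $\rho^{-pk}f_{\theta(k)}$ at $z^0(k)$, and define the costate
$$\eta(l)=\mathrm E_l[\Phi(k,l)'\eta(k)],\qquad l\le k.$$
By (5), $\eta(l)$ is a subgradient of $\rho^{-pl}f_{\theta(l)}$ at $z^0(l)$. Hence $|\eta(l)|\le C\rho^{-pl}|z^0(l)|^{p-1}$.

Set $q=(p-1)r/(r-1)<p$. Convexity, (3) and Hölder's inequality give
$$\begin{aligned}\rho^{-pk}\,\mathrm Ef_{\theta(k)}(z(k))&\ge f_{\theta(0)}(x_0)+\sum_{l=1}^k\mathrm E[\eta(l)'v(l)]\\&\ge c|x_0|^p-C|x_0|^{p-1}\sum_{l\ge1}\rho^{-pl}a_l(q)^{p-1}l^C.\end{aligned}$$
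If $\rho>1$, the series converges because $a_l(q)\le a_l(p)\le C\rho^l$. If $\rho=1$, it converges by Lemma 1(ii). Taking $|x_0|$ large proves the claim. ∎

To state the test, define the mutually adjoint operators
$$\mathcal L(P)_i=A_i'\Big(\sum_j\lambda_{ij}P_j\Big)A_i,\qquad \mathcal L^*(P)_j=\sum_i\lambda_{ij}A_iP_iA_i'.$$
We have $x'\mathcal L^k(I)_ix=\mathrm E[\,|\Phi(k)x|^2\mid\theta(0)=i\,]$. Hence the uncontrolled second moments are bounded exactly when $\mathcal L$ is power bounded. In that case the limits
$$\Pi=\lim_{T\to\infty}\frac1T\sum_{k<T}\mathcal L^k(I),\qquad \Gamma=\lim_{T\to\infty}\frac1T\sum_{k<T}(\mathcal L^*)^k(I)$$
exist. They are positive semi-definite and satisfy $\mathcal L(\Pi)=\Pi$ and $\mathcal L^*(\Gamma)=\Gamma$.

**Lemma 3.** *Let $\mathcal L$ be power bounded. Then $S_i=\ker\Pi_i$, the spaces $U_i=S_i+\operatorname{range}\Gamma_i$ form a subfamily $\mathcal U$, and $\mathcal A/\mathcal U$ is stable. With $\mathcal X=\mathcal U/\mathcal S$,*
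$$\mathcal A\text{ is 2-tame}\iff\mathcal X\text{ is bounded}\iff\rho_4(\mathcal X)\le1.$$

*Proof.* The fixed point equations show that $\ker\Pi$ and $\operatorname{range}\Gamma$ are subfamilies. For both $\ker\Pi$ and $\mathcal A/\mathcal U$, the Cesàro means of $a_k(2)^2$ tend to zero. Thus some $a_k(2)$ is less than one, and both families are stable. The inclusion $S_i\subset\ker\Pi_i$ is immediate.

We decompose $\mathcal X$ by an argument known for quantum channels [16]. Give $\mathcal X$ the inner products induced by $\Pi$. Its second-moment operator, again written $\mathcal L$, then fixes $I$, and the adjoint has a positive definite fixed point induced by $\Gamma$.

Let $\mathcal V$ be a subfamily of $\mathcal X$, and let $e_i$ be the orthogonal projector onto $V_i^\perp$. Since $0\le\mathcal L(e)\le I$ and $\mathcal L(e)$ vanishes on $\mathcal V$, we have $\mathcal L(e)\le e$. Pairing with the fixed point of the adjoint gives equality. Hence $\mathcal L(I-e)=I-e$, which shows that $\mathcal V^\perp$ is also a subfamily.

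Thus $\mathcal X$ is a direct sum of simple families, each with $\rho_2=1$. The equivalences now follow from Lemma 1(ii). ∎

**Theorem 1.** *System (1) is mean square stabilizable with bounded inputs if and only if*

*(C1) the CARE (2) has a positive definite solution;*

*(C2) $\mathcal L$ is power bounded;*

*(C3) $\rho_4(\mathcal X)\le1$.*

*In this case, let $\bar\Pi_i=\sum_j\lambda_{ij}\Pi_j$ and $G_i=B_i'\bar\Pi_iA_i$, and choose $\kappa>0$ with $\kappa B_i'\bar\Pi_iB_i\le I$ for all $i$. The controller*
$$u(k)=-\mathrm{sat}\big(\kappa G_{\theta(k)}x(k)\big) \tag{6}$$
*gives $\mathrm E|x(k)|^2\to0$ and $\sup_k\mathrm E|x(k)|^2\le C\,\mathrm E|x_0|^2$ for every square-integrable $x_0$.*

*Proof. Necessity:* Choose stabilizing controls for every initial mode and every standard basis vector. At some time $T$, the corresponding values of $\mathrm E|x(T)|^2$ sum to at most $1/2$. Superposition gives an unconstrained control, linear in $x_0$, with $\mathrm E|x(T)|^2\le|x_0|^2/2$. Restarting it every $T$ steps gives a cost of at most $C|x_0|^2$ with identity weights.

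The finite-horizon optimal cost matrices with zero terminal weight are therefore bounded. They increase with the horizon and obey the difference Riccati equations [1, Theorem 1]. Their limit solves (2) and satisfies $P_i\ge I$. This proves (C1).

Suppose that (C2) fails. Then there are an initial mode, a vector $e$ and increasing times $k_l$ with $\|\Phi(k_l)e\|_2\ge2^l$ for $l\ge1$. Choose increasing numbers $t_l\ge1$ such that $|x(k_l)-\Phi(k_l)x_0|\le t_l$ under every admissible control. Let $x_0=t_le$ with probability $4^{-l}t_l^{-2}$, and let $x_0=0$ otherwise. Then $x_0$ is square integrable, but
$$\mathrm E|x(k_l)|^2\ge4^{-l}t_l^{-2}(2^lt_l-t_l)^2\ge\tfrac14$$
for all $l$. This contradiction proves (C2). Condition (C3) follows from Lemma 2 with $p=2$ and Lemma 3.

*Sufficiency:* First let $x_0$ be deterministic. Put
$$\nu(k)^2=x(k)'\Pi_{\theta(k)}x(k),\qquad g(k)=G_{\theta(k)}x(k).$$
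Then $\nu(k)$ is comparable to $|\bar x(k)|$. Since $G_i$ vanishes on $S_i$, we have $|u(k)|\le\kappa|g(k)|\le C\nu(k)$ and $\nu(k+1)\le C\nu(k)$. From $\mathcal L(\Pi)=\Pi$ and the choice of $\kappa$,
$$\mathrm E_k\nu(k+1)^2\le\nu(k)^2-|u(k)||g(k)|. \tag{7}$$
As $|u||g|=\min(|g|,\kappa|g|^2)$, it follows that $\mathrm E|g(k)|\to0$ and $\sum_k\mathrm E|u(k)|^2<\infty$.

*Step 1: $\mathrm E\nu(k)\to0$.* Suppose that a free motion $x^0(k)$ from $(x,i)$ has $G_{\theta(k)}x^0(k)=0$ almost surely for all $k$. Let $\chi(k)$ be the motion from the same point under a stabilizing linear feedback, which exists by (C1). Then $\mathrm E[x^0(k)'\Pi_{\theta(k)}\chi(k)]$ is constant in $k$, and it tends to zero by the Cauchy–Schwarz inequality. Hence $x\in\ker\Pi_i=S_i$.

By finite dimensionality, there is therefore a $K$ such that
$$|\bar x|\le C\sum_{l<K}\mathrm E|G_{\theta(l)}\Phi(l)x|$$
for all states and initial modes. Apply this at time $k$. Over $K$ steps, the free and controlled motions differ by at most $C\sum_{l<K}|g(k+l)|$. Thus
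$$\mathrm E\nu(k)\le C\sum_{l<K}\mathrm E|g(k+l)|\to0.$$

*Step 2: a martingale estimate.* Write $\bar x=z+y$, with $z$ in $\mathcal X$ and $y$ in $\mathcal A/\mathcal U$, and put $h=|y|+|u|$. Then $h\le C\nu$. Stability of $\mathcal A/\mathcal U$, (3) and Young's convolution inequality give $\sum_k\mathrm Eh(k)^2<\infty$.

Let $M(0)=0$ and $M(k+1)-M(k)=\nu(k+1)^2-\mathrm E_k\nu(k+1)^2$. By (7),
$$\nu(k)^2\le\nu(0)^2+M(k).$$
Using the maps $A_{ij}$ of $\mathcal X$, define for symmetric $Z$ the linear functional
$$D_{ij}(Z)=\operatorname{tr}(\Pi_jA_{ij}ZA_{ij}')-\operatorname{tr}(\Pi_iZ),$$
and write $D_k=D_{\theta(k)\theta(k+1)}$. We have $\sum_j\lambda_{ij}D_{ij}=0$. With $Z(k)=z(k)z(k)'$, estimate (4) gives
$$|M(k+1)-M(k)|\le|D_k(Z(k))|+C\nu(k)h(k),$$
$$Z(k+1)=A_{\theta(k)\theta(k+1)}Z(k)A_{\theta(k)\theta(k+1)}'+\Delta(k+1),\qquad|\Delta(k+1)|\le C\nu(k)h(k).$$

Along a free motion in $\mathcal X$, the values of $D_k$ are the increments of a martingale, and this martingale is bounded by (C3) and Lemma 3. Hence
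$$\mathrm E\big[D_k(\Phi(k)Z\Phi(k)')^2\big]\to0$$
for $Z=zz'$, and so for every symmetric $Z$. This sequence is a linear combination of entries of the powers of a fixed matrix. It therefore decays exponentially, uniformly for $|Z|\le1$.

Let $\tau$ be the first time at which $\nu(k)>R$. Apply variation of constants and Young's inequality to $Z$, with $\Delta(k+1)$ replaced by zero for $k\ge\tau$. We obtain
$$\sup_k\mathrm EM(k\wedge\tau)^2\le C\nu(0)^4+C\sum_k\mathrm E\big[\min(\nu(k),R)^2h(k)^2\big]=o(R^2) \tag{8}$$
as $R\to\infty$, where the last step uses dominated convergence.

*Step 3: conclusion.* Let $R^2\ge2\nu(0)^2$. On $\{\tau<\infty\}$ we have $M(\tau)\ge R^2/2$ and $\nu(\tau)\le CR$. By (8), $\mathrm P(\tau<\infty)=o(R^{-2})$. Since $\nu^2$ is a supermartingale,
$$\mathrm E\nu(k)^2\le R\,\mathrm E\nu(k)+\mathrm E[\nu(\tau)^2;\tau\le k]\le R\,\mathrm E\nu(k)+CR^2\,\mathrm P(\tau<\infty).$$
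Letting $k\to\infty$ and then $R\to\infty$ gives $\mathrm E\nu(k)^2\to0$.

For random $x_0$, (7) gives $\mathrm E[\nu(k)^2|x_0]\le C|x_0|^2$, so dominated convergence applies. Finally, (3) and (4) transfer both the bound and the convergence to the component in the stable family $\mathcal S$. ∎

**Remark 2.** Condition (C1) is the test of [1], and the other two conditions require only linear algebra. Condition (C2) says that $\mathcal L$ has spectral radius at most one and that its eigenvalues of modulus one are semisimple. The matrices $\Pi$ and $\Gamma$ are spectral projections of $I$ at the eigenvalue one. The number $\rho_4(\mathcal X)^4$ is the spectral radius of the matrix with $(j,i)$ block $\lambda_{ij}A_{ij}^{\otimes4}$, because this matrix propagates the fourth moments in $\mathcal X$. Its order is at most $Ln^4$.

## 3 Infinite-Horizon LQR for MJLS with Bounded Inputs

### 3.1 Problem Statement

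In this section $x_0$ is deterministic. Condition (C2) is then no longer necessary, as the ordinary double integrator shows. For $Q_i>0$ and $R_i>0$, consider
$$J=\mathrm E\sum_{k\ge0}\big[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big].$$

*Problem 2:* Determine when $J$ has a finite minimum over admissible controls for every initial state and mode, and how fast the state can be made to decay.

To measure decay, put
$$J_s=\sum_{k\ge0}(k+1)^{s-1}\,\mathrm E\big(|x(k)|^2+|u(k)|^2\big),\qquad s\ge1.$$
Thus $J$ is finite exactly when $J_1$ is finite.

**Definition 3.** The *critical exponent* is $\alpha=\sup\{p\ge1:\rho_p(\bar{\mathcal A})\le1\}$, with $\sup\emptyset=0$. If $\alpha>2$, the *depth* $d$ is the least positive integer for which $\bar{\mathcal A}$ has a chain of subfamilies whose successive quotients are stable, except for at most $d$ that are bounded.

By Lemma 1, for $p\ge2$ the family $\bar{\mathcal A}$ is $p$-tame exactly when $\alpha>p$. Hence $d$ is well defined and $d\le nL$. Under (C2), Lemma 3 gives $d=1$. The number $\alpha$ plays the role of Kesten's tail exponent [18].

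### 3.2 Solution to the Infinite-Horizon LQR

We need a form of the Burkholder–Rosenthal inequality [17].

**Lemma 4.** *Let $p\ge2$. Let $Z_r\ge0$ be adapted to a filtration $\mathcal F_r$, let $b_r\ge0$ be $\mathcal F_{r-1}$-measurable, and suppose that $\mathrm E[Z_r^p|\mathcal F_{r-1}]\le b_r^p$. Then $\|\sum_rZ_r\|_p\le C_p\|\sum_rb_r\|_p$.*

*Proof.* We may assume that $b=\sum_r b_r\in L^p$. The partial sums $\sigma_r$ of the $Z_r$ satisfy $\sigma_r^p-\sigma_{r-1}^p\le C(\sigma_{r-1}^{p-1}Z_r+Z_r^p)$. Conditioning, summing and applying Hölder's inequality give
$$\|\sigma_r\|_p^p\le C\big(\|\sigma_r\|_p^{p-1}\|b\|_p+\|b\|_p^p\big),$$
which implies the claim. ∎

Call a quotient $\mathcal W$ of $\mathcal A$ *$p$-summable* if admissible controls can be assigned to its initial states and modes so that
$$\Big\|\sum_k(|w(k)|+|u(k)|)\Big\|_p$$
is bounded on bounded sets of initial states. As in the nested designs [8], [9], we construct controls by adding one layer at a time.

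**Lemma 5.** *Let $\mathcal Z=\mathcal V'/\mathcal V$, and let $\mathcal W=\mathcal A/\mathcal V'$ be $p$-summable, where $p\ge2$.*

*(i) If $\rho_p(\mathcal Z)<1$, then $\mathcal A/\mathcal V$ is $p$-summable with the same controls.*

*(ii) If $\mathcal Z$ is bounded and (C1) holds, there are admissible controls for which*
$$|z(k)|+|w(k)|+|u(k)|\le\Theta e^{-k/\Theta},\qquad k\ge0. \tag{9}$$
*Here $\Theta\ge1$ is random, and $\|\Theta\|_p$ is bounded on bounded sets of initial states. In particular, $\mathcal A/\mathcal V$ is $(p/2)$-summable. The construction of these controls from those of $\mathcal W$ does not depend on $p$.*

*Proof.* (i) By (3),
$$\sum_k|z(k)|\le\sum_{j\ge0}\sum_{l\ge0}|\Phi(l+j,l)v(l)|.$$
For $j\ge1$, split the inner sum into residue classes modulo $j$ and apply Lemma 4 to each class. The inner sum then has $L^p$ norm at most $Cj\,a_j(p)\|\sum_l|v(l)|\|_p$. These bounds are summable in $j$, and (4) completes the proof.

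(ii) Let $\mu_i(z)$ be the supremum of $|\Phi(k)z|$ over all $k\ge0$ and all paths of positive probability from $i$. Then $|z|\le\mu_i(z)\le C|z|$, and the norm $\mu$ does not increase along free motions in $\mathcal Z$.

Let $F_i$ be stabilizing linear gains, and let $\delta=1/(1+\max_i\|F_i\|)$. Every solution of $\chi(t+1)=(A_\theta+B_\theta F_\theta)\chi(t)$ satisfies
$$\|\chi(t)\|_2\le C\gamma_0^t|\chi(0)| \tag{10}$$
for some $\gamma_0\in(0,1)$. Fix a small $\varepsilon\in(0,\delta/2)$.

*The control.* A *recovery* consists in applying the control assigned to $\mathcal W$ until $|w|\le\varepsilon^2$. Its duration is at most $\varepsilon^{-2}\sum|w|$, and it increases $\mu(z)$ by at most $C\sum(|w|+|u|)$, where both sums run over the recovery. Begin with a recovery, and let $Y_0$ be the value of $\mu(z)$ at its end. Then proceed in rounds.

At the start of a round, set
$$\chi(0)=\min\{1,\varepsilon/\mu(z)\}\,z+w\in\mathbb R^n,$$
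so that $|\chi(0)|\le2\varepsilon$. Run the linear closed loop from $\chi(0)$ along the observed modes, and apply $u=F_\theta\chi$ to the plant. By linearity, the state in $\mathcal A/\mathcal V$ is the projection of $\chi$ plus a free motion in $\mathcal Z$. The $\mu$-norm of this free motion is at most $\max\{\mu(z)-\varepsilon,0\}$. The round is governed by three rules.

- If $|\chi|>\delta$ occurs, the round *fails*. Switch at once to a recovery, after which the round ends.
- If the round began with $\mu(z)>\varepsilon$ and has not failed, it ends as soon as $|\chi|\le\varepsilon^2$.
- If the round began with $\mu(z)\le\varepsilon$, it continues forever unless it fails.

This control is admissible. Only countably many states can occur at the switching times, so no measurable selection is needed.

*The number of rounds.* By (10), each round fails with conditional probability at most $C\varepsilon^2$, and $|\chi|\le C$ at a failure. If round $r$ fails, put
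$$H_r=C\Big(1+\sum(|w|+|u|)\Big),$$
where the sum runs over its recovery and $C$ is large. Otherwise put $H_r=0$.

Let $\mathcal F_r$ be the information at the end of round $r$, and let $Y_r$ be the value of $\mu(z)$ there. For a round that never ends, let $\mathcal F_r$ contain the whole path and set $Y_r=Y_{r-1}-\varepsilon$. In all cases,
$$Y_r\le Y_{r-1}-\varepsilon+C\varepsilon^2+H_r,\qquad \mathrm E[H_r|\mathcal F_{r-1}]\le C\varepsilon^2,\qquad \mathrm E[H_r^p|\mathcal F_{r-1}]\le C_p,$$
with $C$ independent of $\varepsilon$ and $p$. Choose $\varepsilon$ so that $C\varepsilon^2\le\varepsilon/4$.

Let $N$ be the number of rounds. We bound its moments by a power Lyapunov function, as in [19]. For $r\le N$, put
$$W_r=K+Y_0+\sum_{t\le r}(H_t-\varepsilon/2)\ \ge\ K-1+\varepsilon r/4.$$
The increments $\zeta$ of $W$ have conditional mean at most $-\varepsilon/4$ and bounded conditional $p$th moments. Moreover,
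$$(W+\zeta)^p\le W^p+pW^{p-1}\zeta+C_p(W^{p-2}\zeta^2+|\zeta|^p).$$
Hence $W_{r\wedge N}^p$ is a supermartingale for large $K$, and $\|N\|_p\le(4/\varepsilon)\|K+Y_0\|_p$.

*The decay estimate.* Fix $\gamma\in(\gamma_0,1)$. In each round, continue $\chi$ indefinitely, and let $\ell$ be the least integer such that $|\chi(t)|\le\varepsilon^2\gamma^{t-\ell}$ for all $t\ge\ell$. By (10) and Chebyshev's inequality, $\ell$ has exponential tails, uniformly over the rounds. If the linear phase of a round ends, it ends within $\ell$ steps.

Let $T_r$ be the duration of round $r$ if that round ends, and let $T_r=\ell$ otherwise. The conditional $p$th moments of $T_r$ are bounded. Lemma 4 with $b_r=C\mathbf 1_{\{r\le N\}}$ therefore gives
$$\Big\|\sum_{r\le N}(T_r+H_r)\Big\|_p\le C\|N\|_p.$$

Throughout the rounds, the state is bounded by $C(1+Y_0+\sum_rH_r)$. Let $\sigma$ be the duration of the initial recovery plus $\sum_rT_r$. For $k\ge\sigma$, the state and input are at most $C\gamma^{k-\sigma}$. Thus (9) holds with $\Theta$ equal to a large constant times $1+\sigma+\sup_k(|z(k)|+|w(k)|)$. All these bounds are uniform on bounded sets of initial states. Finally, the sum of (9) over $k$ is at most $2\Theta^2$. ∎

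**Theorem 2.** *In each statement below, the control is admissible and is required for every initial mode and every deterministic $x_0$. Let $s\ge1$.*

*(a) If $\mathrm E|x(k)|^2\to0$ is achievable, then (C1) holds and $\alpha>2$. If $\sum_k(k+1)^{s-1}\mathrm E|x(k)|^2<\infty$ is achievable, then (C1) holds and $\alpha>2+s/d$.*

*(b) Suppose that (C1) holds and $\alpha>2$. If $\alpha>2^d$, then $\mathrm E|x(k)|^2\to0$ is achievable. The same control gives $J_s<\infty$ whenever $\alpha>2^{d-1}(2+s)$.*

*Proof. Necessity:* Under either hypothesis, the sum of $\mathrm E|x(k)|^2$ over finitely many initial conditions has lower limit zero. Thus (C1) follows as in Theorem 1, and Lemma 2 gives $\alpha>2$.

Now assume the second hypothesis, and work in $\bar{\mathcal A}$. Write $\langle\cdot\rangle_T$ for the average over $T/2\le l<T$. We claim that, for all large $T$,
$$\big\langle\mathrm E|\Phi(l)\bar x|^2\big\rangle_T\ge c|\bar x|^2. \tag{11}$$
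Since $\rho_2\le1$, the Jordan form of the second-moment operator gives
$$\mathrm E|\Phi(l)\bar x|^2=\varphi_l+O(\gamma^l|\bar x|^2),\qquad \varphi_l=\sum_{\omega,j}\beta_{\omega j}(\bar x)\,\omega^ll^j.$$
Here $\gamma<1$, the sum is finite, $|\omega|=1$, and the $\beta_{\omega j}$ are quadratic forms. These forms have no common nonzero root, because no nonzero vector of $\bar{\mathcal A}$ has a decaying free motion. Hence
$$b:=\max_{\omega,j}|\beta_{\omega j}(\bar x)|T^j\ge c|\bar x|^2.$$
The Gram matrix of the sequences $\omega^l(l/T)^j$ under $\langle\cdot\rangle_T$ tends to a positive definite block diagonal matrix. Therefore $\langle|\varphi_l|^2\rangle_T\ge cb^2$. As $|\varphi_l|\le Cb$, we get $\langle|\varphi_l|\rangle_T\ge cb$, which proves (11).

By (3) and (4), the response of $\bar{\mathcal A}$ to $l$ admissible inputs from the zero state has $L^2$ norm at most $Cl^d$. Condition on $\mathcal G_t$, and suppose that $R=|\bar x(t)|$ is large. Take $T=\lfloor\varepsilon R^{1/d}\rfloor$ with a small fixed $\varepsilon$. Then (11) and the triangle inequality give $\langle\mathrm E_t|\bar x(t+l)|^2\rangle_T\ge cR^2$, and so
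$$\mathrm E_t\sum_{l\ge0}(l+1)^{s-1}|\bar x(t+l)|^2\ge cR^{2+s/d}.$$
For bounded $R$, the same inequality follows from the term $l=0$. Consequently,
$$c\,\mathrm E|\bar x(t)|^{2+s/d}\le\sum_{k\ge t}(k+1)^{s-1}\mathrm E|x(k)|^2\to0.$$
Lemma 2 now gives $\alpha>2+s/d$.

*Sufficiency:* If $\bar{\mathcal A}=0$, take $u=0$. Otherwise fix a strict chain as in Definition 3, and let $2^d\le p<\alpha$. A factor that is both stable and bounded has $\rho_p^p\le\rho_2^2<1$. Since $\bar{\mathcal A}$ is $p$-tame, every stable layer of the chain therefore has $\rho_p<1$.

Start from the zero quotient and apply Lemma 5 down the chain. A stable layer preserves the order of summability, and each of the other layers halves it. The last layer is one of the latter, because $\bar{\mathcal A}$ has no nonzero stable subfamily. We obtain a control, independent of $p$, with
$$|\bar x(k)|+|u(k)|\le\Theta e^{-k/\Theta},\qquad\Theta\in L^{p/2^{d-1}}\subset L^2.$$
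Dominated convergence gives $\mathrm E(|\bar x(k)|^2+|u(k)|^2)\to0$. Also,
$$\sum_k(k+1)^{s-1}\Theta^2e^{-2k/\Theta}\le C\Theta^{2+s},$$
which is integrable once $p\ge2^{d-1}(2+s)$. By (3) and (4), both conclusions extend to the component in $\mathcal S$. ∎

The two halves of Theorem 2 give exact criteria in two cases. Let $\rho_\infty$ be the joint spectral radius, that is, the limit of $\max\|\Phi(k)\|^{1/k}$ with the maximum taken over paths of positive probability.

**Corollary 1.** *For an arbitrary system (1), the following are equivalent.*

*(i) From every deterministic initial state and mode, some admissible control gives $k^s\,\mathrm E|x(k)|^2\to0$ for all $s$.*

*(ii) The CARE (2) has a positive definite solution and $\rho_\infty(\bar{\mathcal A})\le1$.*

*Proof.* Let $\lambda_*$ be the least positive transition probability. Then $\lambda_*^{1/p}\rho_\infty\le\rho_p\le\rho_\infty$. Hence $\alpha=\infty$ exactly when $\rho_\infty(\bar{\mathcal A})\le1$, and Theorem 2 applies. ∎

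**Corollary 2.** *Assume (C2) and let $s\ge1$. Then $J_s$ can be made finite from every deterministic initial state and mode if and only if (C1) holds and $\alpha>2+s$. In particular, $J$ has a finite minimum from all such initial conditions if and only if (C1) holds and $\alpha>3$. The optimal control is then unique.*

*Proof.* Apply Theorem 2 with $d=1$. The admissible controls form a compact convex product of balls, one for each finite path of positive probability. The cost $J$ is lower semicontinuous on this set and strictly convex where it is finite. ∎

**Remark 3.** For $L=1$, Corollary 1 recovers the classical condition of [7], [9]. Theorem 2 also decides mean square convergence from deterministic states, with no rate prescribed, in three cases:

- Under (C2), the condition is (C1) together with $\alpha>2$.
- If only $B_i$ jumps, it is (C1) together with the absence of eigenvalues of $A$ outside the closed unit disc.
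- If $\mathcal A$ is simple and not stable, it is (C1) together with boundedness of $\mathcal A$.

Convergence without a rate is not decided here when $d\ge2$ and $2<\alpha\le2^d$. Example 2 shows that the bound $2^d$ cannot be lowered for $d=2$.

## 4 Numerical Examples

**Example 1.** Let $n=m=1$ and $B_1=B_2=1$, and let the two modes be independent over time and equally likely. Compare
$$(A_1,A_2)=(1,-1)\qquad\text{and}\qquad(A_1,A_2)=(1.4,\,0.2).$$
In both cases $\mathrm EA_\theta^2=1$, conditions (C1) and (C2) hold, and $\mathcal X=\mathcal A$. With state weight $\varepsilon$ and unit input weight, both systems have the averaged CARE
$$\bar P=\varepsilon+\bar P/(1+\bar P).$$
Thus both admit arbitrarily small stabilizing linear gains.

The fourth moments are $1$ and $1.9216$, respectively. By Theorem 1, the first system is stabilized by $u=-\mathrm{sat}(A_\theta x)$. By Lemma 2, no admissible control stabilizes the second in mean square from a large initial state, although its free motion tends to zero almost surely.

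**Example 2.** Let the modes be independent over time, with mode 1 having probability $\pi\in(0,1)$. Put $b_1=2$ and $b_2=0$, and consider a chain of $r$ integrators:
$$y(k+1)=b_{\theta(k)}y(k),\qquad x_1(k+1)=x_1(k)+y(k)+u(k),$$
$$x_l(k+1)=x_l(k)+x_{l-1}(k),\qquad l=2,\dots,r.$$
Condition (C1) holds exactly when $\pi<1/4$. In that case $\alpha\ge\log_2(1/\pi)$ and $d\le r$.

For $r=1$ and $\pi<1/4$, condition (C2) holds. Starting in mode 1, the free limit of $x_1$ is nonconstant unless $y(0)=0$, so $S_1=0$. The paths that stay in mode 1 then show that $\alpha=\log_2(1/\pi)$.

For general $r$, start in mode 1 with $y(0)=2$ and all $x_l(0)=0$, and put $N=2^T$. With probability $\pi^{T-1}$ we have $y(T)=2N$. Since $y\ge0$, on this event every admissible control gives
$$x_r(N)\ge2N\binom{N-T-1}{r-1}-\binom Nr\ge cN^r$$
for large $T$. Hence $\mathrm Ex_r(N)^2\ge c(4^r\pi)^T$, and stabilization requires $\pi<4^{-r}$. The moment order needed thus grows without bound with $r$.

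Combining this with Theorem 2 and Corollary 2 gives the following exact thresholds for deterministic initial states.

| Requirement | Exact condition |
|---|---|
| Mean square convergence, unconstrained input, any $r$ | $\pi<1/4$ |
| Mean square convergence, bounded input, $r=1$ | $\pi<1/4$ |
| Finite LQR cost, bounded input, $r=1$ | $\pi<1/8$ |
| Mean square convergence, bounded input, $r=2$ | $\pi<1/16$ |

## 5 Conclusions

We have given a necessary and sufficient condition for stabilizing an MJLS with bounded inputs from all square-integrable initial states. It adds two eigenvalue tests to the CARE test, and a saturated linear feedback succeeds whenever any admissible control does. For deterministic initial states, we have characterized decay faster than every power for all systems, and finite LQR cost for systems with bounded uncontrolled second moments. In each case the input bound makes moments above the second decisive. When the uncontrolled second moments grow polynomially, the exact conditions for finite cost and for convergence without a rate remain open.

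## References

[1] C. Han, H. Li, W. Wang and H. Zhang, Linear quadratic optimal control and stabilization for discrete-time Markov jump linear systems, arXiv:1803.05121, 2018.

[2] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.

[3] H. J. Chizeck, A. S. Willsky and D. Castanon, Discrete-time Markovian-jump linear quadratic optimal control, *Int. J. Control* 43, 1986.

[4] X. Zuo, Hautus criteria for exact controllability and stabilizability of discrete-time backward-structured stochastic linear systems, arXiv:2608.21933, 2026.

[5] F. Picchiotti, T. Alves Lima and A. Girard, Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems, arXiv:2604.26455, 2026.

[6] W. E. Schmitendorf and B. R. Barmish, Null controllability of linear systems with constrained controls, *SIAM J. Control Optim.* 18, 1980.

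[7] E. D. Sontag, An algebraic approach to bounded controllability of linear systems, *Int. J. Control* 39, 1984.

[8] A. R. Teel, Global stabilization and restricted tracking for multiple integrators with bounded controls, *Systems Control Lett.* 18, 1992.

[9] Y. Yang, E. D. Sontag and H. J. Sussmann, Global stabilization of linear discrete-time systems with bounded feedback, *Systems Control Lett.* 30, 1997.

[10] Z. Lin and A. Saberi, Semi-global exponential stabilization of linear discrete-time systems subject to input saturation via linear feedbacks, *Systems Control Lett.* 24, 1995.

[11] X. Bao, Z. Lin and E. D. Sontag, Finite gain stabilization of discrete-time linear systems subject to actuator saturation, *Automatica* 36, 2000.

[12] O. L. V. Costa, E. O. Assumpção Filho, E. K. Boukas and R. P. Marques, Constrained quadratic state feedback control of discrete-time Markovian jump linear systems, *Automatica* 35, 1999.

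[13] H. Liu, E. K. Boukas, F. Sun and D. W. C. Ho, Controller design for Markov jumping systems subject to actuator saturation, *Automatica* 42, 2006.

[14] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem and J. Lygeros, Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input, *IEEE Trans. Automat. Control* 55, 2010.

[15] V. Yu. Protasov, The generalized joint spectral radius. A geometric approach, *Izv. Math.* 61, 1997.

[16] B. Baumgartner and H. Narnhofer, The structures of state space concerning quantum dynamical semigroups, *Rev. Math. Phys.* 24, 2012.

[17] D. L. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.* 1, 1973.

[18] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.* 131, 1973.

[19] S. Aspandiiarov, R. Iasnogorodski and M. Menshikov, Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant, *Ann. Probab.* 24, 1996.
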